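# Sharp Sample Complexity Exponents for Copula Portfolio Benchmarking with Bounded Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many prompts are needed to rank language models by stochastic dominance when $N$ metrics are aggregated through their copula. We assume that the normalized metrics have a bounded joint density. We also assume that the two portfolios differ by at least a fraction $\eta$ of the size of a portfolio of independent metrics. For large $N$, and for $\eta$ between $e^{-cN}$ and a small constant depending on the density bound, the minimax sample size is
$$\exp\Big(\kappa N+\Theta\big(\sqrt{N\log(1/\eta)}\big)\Big),$$
where $\kappa=\log 3-\frac23$ at first order and $\kappa=\log 10-\frac{31}{15}$ at second order. The lower bounds hold for every test, even when the marginals are known and one portfolio dominates the other exactly. The matching upper bounds need neither smoothness nor known marginals. The empirical copula attains the first order exponent, but is exponentially suboptimal at second order. In the same regime, the second order comparison is decided by the best $0.895^{N}$ or so of the outputs, and the lower tail has almost no influence on it.

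## 1 Introduction

Nitsure et al. (2024) rank language models in two steps. They merge the $N$ metrics of each output into one number, the *metrics portfolio*. They then test for almost or relative stochastic dominance between portfolios, at first order (FSD) or second order (SSD). One of their portfolios uses the empirical copula, so as to account for dependence between metrics. In their instruction following experiment, this portfolio agrees best with a proxy for human judgment. Its ranking is however slow to stabilize, which they attribute to a curse of dimension.

Their central limit theorems do not quantify this effect, and three questions remain.

1. ***Necessity.*** Is the curse a defect of the empirical copula, or does it affect every method?
2. ***Size.*** What does one more metric cost, and does the cost depend on the stochastic order?
3. ***Risk Awareness.*** Which outputs determine the ranking when there are many metrics?

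We answer these questions for bounded joint densities and large $N$, with the separation between portfolios measured on the natural scale of each order (Section 2). Our contributions are the following.

1. ***A Lower Bound for All Tests (Theorem 3.1).*** Deciding the direction of dominance takes about $(3e^{-2/3})^N\approx1.540^N$ prompts at first order, and about $(10e^{-31/15})^N\approx1.266^N$ at second order. In our examples the violation ratio is exactly $0$ or exactly $1$, so no choice of threshold helps.

2. ***A Matching Estimator (Theorem 3.2).*** A rank based estimator attains both exponents. It also matches the next term in the logarithm of the sample size, up to a constant factor.

3. ***Limits of the Existing Procedure (Section 4).*** The empirical copula has the optimal exponent at first order. At second order it is far from optimal. With high probability it gives every output the score zero until about $1.414^N$ prompts, and its curves vanish at the levels that decide the comparison until about $1.822^N$ prompts. Those levels lie in the extreme *upper* tail.

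Related work is discussed in Appendix A. The proofs are in Appendices B to E.

## 2 Stochastic Dominance of Copula Portfolios

### 2.1 Almost and Relative Dominance

For a bounded random variable $R\ge0$, let $Q_R=F_R^{(-1)}$ be its quantile function, and let $H_R(p)=F^{(-2)}_R(p)=\int_0^pQ_R$. Dominance of $R$ over $R'$ at order $\ell\in\{1,2\}$ means $F_R^{(-\ell)}\ge F_{R'}^{(-\ell)}$. Thus FSD implies SSD. With norms in $L^2(0,1)$, the distance and the *violation ratio* are
$$d_\ell(R,R')=\big\|F_R^{(-\ell)}-F_{R'}^{(-\ell)}\big\|,\qquad \varepsilon^{(\ell)}(R,R')=\frac{\big\|(F_{R'}^{(-\ell)}-F_{R}^{(-\ell)})_+\big\|^2}{d_\ell(R,R')^2}.$$
The first order ratio is due to del Barrio et al. (2018), and the second order ratio to Nitsure et al. (2024).

*Almost dominance* compares the ratio with a threshold $\varepsilon_0$. For $k$ variables, let $\varepsilon_a^{(\ell)}$ be the average of $\varepsilon^{(\ell)}(R_a,R_{a'})$ over $a'\ne a$. *Relative dominance* prefers $a$ to $a'$ when $\Delta\varepsilon^{(\ell)}_{aa'}=\varepsilon^{(\ell)}_a-\varepsilon^{(\ell)}_{a'}\le0$.

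### 2.2 Portfolios and Their Scale

**Setup.** On a random prompt, model $a\in\{1,\dots,k\}$ receives a vector of metrics $M_a\in\mathbb R^N$. We observe $n$ independent copies of $(M_1,\dots,M_k)$. The models may be dependent on a given prompt. Let $F_i$ be the CDF of metric $i$, averaged over the models. These CDFs are unknown. The normalized evaluation is $X_a=(F_i(M_{a,i}))_{i\le N}$.

**Assumption 1 (Bounded density).** Each $X_a$ has a density $f_a\le L$ on $[0,1]^N$.

The population copula portfolio is
$$R_a=C_a(X_a).$$
Here $C_a$ is either the joint CDF of $X_a$ (*own reference*) or the average of the $k$ joint CDFs (*pooled reference*). The formula of Nitsure et al. estimates the first. Our theorems cover both.

**Scale.** Put $V(x)=\prod_ix_i$, and write $V=V(U)$ for $U$ uniform on $[0,1]^N$. This is the portfolio of independent metrics. Its size $s_\ell=\|F_V^{(-\ell)}\|$ satisfies
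$$s_1^2=3^{-N},\qquad s_2^2\asymp(3/5)^{3N}/N. \tag{1}$$
We call two portfolios *$\eta$-separated at order $\ell$* if $d_\ell\ge\eta s_\ell$. This is the natural unit: under Assumption 1, every pair has $d_\ell=O(L^3s_\ell)$. Both facts are proved in Appendix B.

**Conventions.** The letters $c,K$ denote positive absolute constants, which may change between occurrences. Throughout the paper,
$$N\ge N_0,\qquad e^{-c_*N}\le\eta\le\eta_0,\qquad \tau=\sqrt{N\log(1/\eta)}, \tag{2}$$
where $N_0,c_*,\eta_0$ are suitable positive absolute constants. The two exponents are
$$\kappa_1=\log3-\tfrac23\approx0.432,\qquad\kappa_2=\log10-\tfrac{31}{15}\approx0.236 .$$

## 3 Limits of Testing for Almost and Relative Dominance

**Theorem 3.1 (Lower bound).** *Assume (2). Fix $\ell\in\{1,2\}$ and either reference. There are two instances, each with two independent models, uniform pooled marginals and $L=2$, such that:*

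1. *$R_1$ dominates $R_2$ in FSD in the first instance, and $R_2$ dominates $R_1$ in FSD in the second;*
2. *the portfolios are $\eta$-separated at order $\ell$ in both instances;*
3. *the two laws of a sample of $n$ prompts are within total variation distance $2n\,e^{-\kappa_\ell N-c\tau}$.*

Hence, for any threshold $\varepsilon_0\in(0,1)$, a test of almost dominance with level $\alpha$ has power at most $\alpha+2ne^{-\kappa_\ell N-c\tau}$ at a separated pair for which dominance holds exactly.

**Theorem 3.2 (Upper bound).** *Assume (2) and Assumption 1, with $L,k\le1/\eta$. Fix $\ell\in\{1,2\}$ and either reference. If $n\ge e^{\kappa_\ell N+K\tau}$, the algorithm of Appendix D returns distributions $\hat F_1,\dots,\hat F_k$ such that, with probability at least $1-\eta$,*
$$\big\|\hat F_a^{(-\ell)}-F_{R_a}^{(-\ell)}\big\|\le\eta^3s_\ell\quad\text{for all }a. \tag{3}$$
*On this event, the violation ratio of every $\eta$-separated pair is estimated within $\eta/2$. If all pairs are $\eta$-separated, every $\Delta\varepsilon_{aa'}^{(\ell)}$ is estimated within $\eta$.*

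Consider all two-model instances that satisfy Assumption 1, are $\eta$-separated at order $\ell$, and have $|\Delta\varepsilon_{12}^{(\ell)}|\ge\frac12$. Let $n_\ell^*$ be the least $n$ for which some test finds the sign of $\Delta\varepsilon^{(\ell)}_{12}$ with probability at least $2/3$ on each of them. The two theorems give the following.

**Corollary 3.3 (Minimax sample size).** *Under (2), for $2\le L\le1/\eta$,*
$$\kappa_\ell N+c\sqrt{N\log(1/\eta)}\ \le\ \log n^*_\ell\ \le\ \kappa_\ell N+K\sqrt{N\log(1/\eta)} .$$

In particular, the exponents are unchanged when $L$ and $1/\eta$ grow subexponentially in $N$.

**Origin of the Exponents.** The distance $d_\ell$ is governed by outputs whose metrics resemble independent draws from the density $(1+q)x^q$, where $q=2$ for FSD and $q=2/3$ for SSD. A test must observe such outputs. To score them, it must also observe outputs that resemble the ones they dominate. The first task is the harder one for FSD, and the second is the harder one for SSD. A test need not observe an actual pair of outputs in which one dominates the other. The empirical copula does need such pairs, and this is the source of its loss at second order.

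## 4 Consequences for Risk Aware Benchmarking

**Which Outputs Decide the Ranking.** SSD is used in benchmarking because of its sensitivity to bad outcomes. For copula portfolios in our regime, the violation ratio loses this sensitivity. Let $\beta=\log\frac53-\frac25$, so that $e^{-\beta}\approx0.895$.

**Proposition 4.1.** *Assume (2) and Assumption 1, with $L\le1/\eta$. For a suitable absolute constant $K_1$, let*
$$I=\{p\in(0,1):|\log(1-p)+\beta N|\le K_1\tau\}.$$
*Then $\int_{I^c}H_{R_a}^2\le\eta^4s_2^2$ for every model and either reference.*

For an $\eta$-separated pair, the levels outside $I$ therefore carry at most a fraction $2\eta^2$ of $d_2^2$. When $\log(1/\eta)=o(N)$, every level in $I$ has the form $1-e^{-\beta N+o(N)}$.

**The Empirical Copula.** Nitsure et al. score the $j$th output of a model by $n^{-1}$ times the number of that model's outputs that are strictly worse on all metrics. They then use the empirical law of these scores. We call this the *plug-in* estimator.

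**Proposition 4.2.** *Assume (2) and Assumption 1, with $L,k\le1/\eta$ and the own reference. Each of the following holds with probability at least $1-\eta$.*

- *(a) If $n\ge e^{\kappa_1N+K\tau}$, the plug-in satisfies (3) for $\ell=1$.*
- *(b) If $n\le\eta^22^{N/2}$, all plug-in scores are zero.*
- *(c) If $n\le e^{3N/5-K\tau}$, all plug-in integrated quantile functions vanish on $I$.*

Since $\kappa_2<\frac12\log2$, for fixed $\eta$ there is an exponentially wide range of $n$ in which the SSD ranking can be learned while the plug-in violation ratio is $0/0$.

## 5 Conclusion

Under a bounded density, no method removes the curse of dimension of copula portfolios. Asymptotically, each additional metric multiplies the necessary number of prompts by $1.540$ for FSD and by $1.266$ for SSD. The existing procedure can be improved exponentially at second order, and its exponent cannot be improved at first order.

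The lower bounds extend to every larger class of distributions. The upper bounds and Section 4 do not cover metrics that are so dependent that the density exceeds $e^{c_*N}$. We have not optimized the constants, and we make no numerical claim for a small $N$ such as $8$.

---

# Supplementary Material

## A Related Works

**Stochastic Dominance.** The limit theorems of del Barrio et al. (2018) and Nitsure et al. (2024) concern fixed univariate laws. Rioux et al. (2024) and Müller and Wiesel (2026) compare metric vectors directly through optimal transport, which is a different target. We know of no earlier minimax bound in growing dimension for dominance between copula portfolios.

**Copula Scores.** With the own reference, the law of $R_a$ is a Kendall distribution. Barbe et al. (1996) give the limit theory of its plug-in estimator in fixed dimension. Gijbels et al. (2021) study how multivariate association measures behave as the dimension grows. Park et al. (2024) use joint CDF scores in multi-objective optimization.

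For uniform samples, Ilienko and Jin (2026) locate the first comparable pairs at $n\asymp2^{N/2}$, and Bhattacharjee et al. (2026) study the fluctuations of the number of non-Pareto points. Proposition 4.2(b) is the easy half of that threshold. Theorem 3.2 shows that SSD ranking is possible exponentially far below it.

**Techniques.** Chatterjee and Diaconis (2018) showed that importance sampling needs about $e^{\mathrm{KL}}$ samples. We use their truncation argument; see also Ionides (2008). Their result concerns a linear functional and particular estimators. Here the functional is nonlinear, the relevant tilted measures have to be identified, and the lower bound covers all tests.

Learning through the low degree terms of a product basis goes back to Linial et al. (1993). The polynomial diagonalization in Lemma D.1 is a classical device; see Diaconis et al. (2008). The lower bound uses Le Cam's two-point method.

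## B Tilted Measures and Comparison Lemmas

### B.1 Two Tilted Measures

Set $q=2$ if $\ell=1$, and $q=2/3$ if $\ell=2$. Let $m=\mathbb EV^q=(1+q)^{-N}$ and $b=\log(1/\eta)$. Products and inequalities of vectors are taken coordinatewise.

Let $\nu$ be the product law with density $D(x)=V(x)^q/m$. Let $\mu$ be the law of $ZU$, where $Z\sim\nu$ and $U$ is an independent uniform vector. Its density is
$$\rho(y)=\prod_i\rho_1(y_i),\qquad\rho_1(y)=\int_y^1(1+q)x^{q-1}dx=(1+1/q)(1-y^q).$$
Under $\mu$, each $y_i^q$ has law $\mathrm{Beta}(1/q,2)$. Writing $\psi$ for the digamma function, we get
$$\beta_q:=\frac{\mathbb E_\nu\log D}N=\log(1+q)-\frac q{1+q},\qquad\gamma_q:=\frac{\mathbb E_\mu\log\rho}N=\log\Big(1+\frac1q\Big)+\psi(2)-\psi\Big(2+\frac1q\Big).$$

| $\ell$ | $q$ | $\beta_q$ | $\gamma_q$ |
|---|---|---|---|
| 1 | $2$ | $\log3-\frac23\approx0.432$ | $\log6-\frac53\approx0.125$ |
| 2 | $2/3$ | $\log\frac53-\frac25\approx0.111$ | $\log10-\frac{31}{15}\approx0.236$ |

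Thus $\kappa_\ell=\max(\beta_q,\gamma_q)$.

Both $\log D$ under $\nu$ and $\log\rho$ under $\mu$ are i.i.d. sums. Each summand $S$ is bounded above and has $\mathbb Ee^{-S}=1$, so it is subexponential. Put
$$\xi=\eta^{24},\qquad t=K_0\tau,\qquad B=e^{\kappa_\ell N+t}.$$
Take $K_0$ large, and then $c_*$ small enough that $t\le N$. Bernstein's inequality and $\tau\ge b$ give
$$\nu(|\log D-\beta_qN|>t)\le\xi^3,\qquad\mu(\rho>B)\le\xi^3,\qquad e^{-t}\le\xi^3. \tag{4}$$

Now let $q=2/3$. Under $\nu$, $-\log V$ is a Gamma variable with shape $N$, mean $3N/5$ and standard deviation $\frac35\sqrt N$. By Stirling's formula, its density is at most $K/\sqrt N$ everywhere, and at least $c/\sqrt N$ within $4\sqrt N$ of the mean. With $\theta=m/\sqrt N$, the upper estimate gives
$$\mathbb P(V(U)>r)=m\,\mathbb E_\nu[V^{-2/3};V>r]\le K\theta r^{-2/3}.$$
Consequently, if $X$ has density at most $2L$ and $R\le2LV(X)$, then
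$$\mathbb P(R>r)\le KL^2\theta\,r^{-2/3}\quad\text{for all }r>0. \tag{5}$$
This applies to every portfolio, since $C_a(x)\le LV(x)$.

### B.2 Upper and Lower Bounds on the Distances

Let $\mathsf W(R,R')$ be the Wasserstein-1 distance between the laws of $R^q$ and $R'^q$:
$$\mathsf W(R,R')=\int_0^1|Q_R^q-Q_{R'}^q|=\int_0^\infty\big|\mathbb P(R^q>y)-\mathbb P(R'^q>y)\big|\,dy .$$
It is at most $\mathbb E|R^q-R'^q|$ under any coupling.

**Lemma B.1 (Stability).** *For $q=2$, we have $d_1^2\le\mathsf W$. For $q=2/3$, suppose that $\mathbb P(R>r)$ and $\mathbb P(R'>r)$ are at most $Ar^{-2/3}$ for all $r>0$. Then*
$$d_2(R,R')^2\le6A^2\,\mathsf W(R,R')\qquad\text{and}\qquad H_R(p)^2\le9A^2Q_R(p)^{2/3}.$$

*Proof.* The first claim follows from $(x-y)^2\le|x^2-y^2|$ for $x,y\ge0$.

For the second, put $\Delta(r)=|\mathbb P(R>r)-\mathbb P(R'>r)|$. Both quantile functions are at most $r(p)=(A/(1-p))^{3/2}$ at level $p$. This gives two bounds:
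$$|H_R(p)-H_{R'}(p)|\le\frac{2A^{3/2}}{\sqrt{1-p}},$$
$$|H_R(p)-H_{R'}(p)|\le\int_0^1\big|Q_R\wedge r(p)-Q_{R'}\wedge r(p)\big|=\int_0^{r(p)}\Delta(r)\,dr.$$
Multiply them and integrate over $p$. Since $r\le r(p)$ means $1-p\le Ar^{-2/3}$, Fubini's theorem yields
$$d_2^2\le4A^2\int_0^\infty r^{-1/3}\Delta(r)\,dr=6A^2\mathsf W .$$
Finally, $H_R(p)\le\mathbb E[R\wedge Q_R(p)]\le\int_0^{Q_R(p)}Ar^{-2/3}dr=3AQ_R(p)^{1/3}$. ∎

For $q=2/3$, let $\mathcal T=\{z:|\log V(z)+3N/5|\le3\sqrt N\}$. Chebyshev's inequality gives $\nu(\mathcal T)\ge0.96$.

**Lemma B.2 (Separation).** *Let $q=2/3$, let $Z$ be uniform on $[0,1]^N$, and let $0\le R'\le R\le V(Z)$. Suppose that, for some function $\omega\ge0$,*
$$\mathbb P(R\ge V(Z)/4\mid Z)\ge\tfrac14,\qquad\mathbb E[R-R'\mid Z]\ge V(Z)\omega(Z).$$
*Then $d_2(R,R')\ge c\,(m^3/N)^{1/2}\,\mathbb E_\nu[\omega1_{\mathcal T}]$.*

*Proof.* Choose an event $\mathcal E$ of probability $p$ with $\{R<Q_R(p)\}\subset\mathcal E\subset\{R\le Q_R(p)\}$. Then $\mathbb E[R;\mathcal E]=H_R(p)$ and $\mathbb E[R';\mathcal E]\ge H_{R'}(p)$. Since $\mathcal E$ contains $\{V(Z)<Q_R(p)\}$,
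$$H_R(p)-H_{R'}(p)\ge\Psi(Q_R(p)),\qquad\text{where }\Psi(r)=\mathbb E[V(Z)\omega(Z);V(Z)<r].$$
The function $\Psi$ is nonnegative and nondecreasing. By the first hypothesis, a change of measure and Jensen's inequality,
$$d_2^2\ge\mathbb E\Psi(R)^2\ge\tfrac14\mathbb E\Psi(V(Z)/4)^2\ge\tfrac m4\Big(\mathbb E_\nu\big[V^{-1/3}\Psi(V/4)\big]\Big)^2.$$
For independent $Z_1,Z_2\sim\nu$, the inner expectation equals
$$m\,\mathbb E\Big[\big(V(Z_1)/V(Z_2)\big)^{1/3}\omega(Z_1);\ V(Z_2)>4V(Z_1)\Big].$$
Given $Z_1\in\mathcal T$, the event $4V(Z_1)<V(Z_2)\le8V(Z_1)$ has probability at least $c/\sqrt N$, by the Gamma density estimate. The last display is therefore at least $cmN^{-1/2}\mathbb E_\nu[\omega1_{\mathcal T}]$. ∎

Applying both lemmas to $R=V$ and $R'=0$ gives $s_2^2\asymp m^3/N=\theta^2m$. At first order, $s_1^2=\mathbb EV^2=3^{-N}$. This proves (1).

Moreover, $\mathbb ER_a^q\le L^{1+q}m$. Lemma B.1 and (5) then give $d_\ell\le KL^3s_\ell$ for every pair of portfolios.

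## C Lower Bound: Proof of Theorem 3.1

Write a point of $[0,1]^N$ as $(u,v,z)$, where $z\in[0,1]^{N'}$ and $N'=N-2$. In this appendix, $V,m,D,\nu,\rho$ and $\mathcal T$ refer to dimension $N'$. By (1), this changes the scales only by constant factors.

### C.1 A Family of Instances

Define
$$G(u,v)=uv+\tfrac12uv(1-u)(1-v)(u-v).$$
Its mixed derivative is
$$g(u,v)=1+\tfrac12\big[(2u-3u^2)(1-2v)-(1-2u)(2v-3v^2)\big]\in[0,2].$$
So $G$ is a CDF on $[0,1]^2$ with uniform marginals.

Let $E\subset[0,1]^{N'}$ be a Borel down-set, meaning that $y\le z\in E$ implies $y\in E$. Write $|E|$ for its volume. The two models are independent, with densities
$$f_1=g(u,v)1_E(z)+2\cdot1_{\{u>v\}}1_{E^c}(z),\qquad f_2=g(u,v)1_E(z)+2\cdot1_{\{u<v\}}1_{E^c}(z).$$
Both densities are at most $2$. Their average has uniform marginals, so $X_a=M_a$.

**Exact dominance.** Let $e(z)=|E\cap[0,z]|=V(z)\mathbb P(zU\in E)$. Then
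$$C_a(u,v,z)=G(u,v)e(z)+G_a(u,v)\big(V(z)-e(z)\big).$$
Here $G_1$ is the CDF of the density $2\cdot1_{\{u>v\}}$ for the own reference, and $G_1=uv$ for the pooled reference. In both cases $G_2(u,v)=G_1(v,u)$.

To compare the laws of the portfolios, couple them through a common uniform vector $Z$.

- If $Z\in E$, give both models the same $(u,v)\sim g$. Since $E$ is a down-set, $e(Z)=V(Z)$. Hence $R_1=R_2$.
- If $Z\notin E$, draw $(u,v)$ uniformly from $\{u>v\}$. Give $(u,v)$ to model 1 and $(v,u)$ to model 2. Then
$$R_1-R_2=e(Z)\big(G(u,v)-G(v,u)\big)=e(Z)\,uv(1-u)(1-v)(u-v)\ge0.$$

So $R_1$ dominates $R_2$ in FSD. For an absolute constant $c_0>0$,
$$\mathbb E[R_1-R_2\mid Z]=V(Z)\omega(Z),\qquad\omega(z)=c_0\,1_{E^c}(z)\,\mathbb P(zU\in E). \tag{6}$$

We also have $R_1\le V(Z)$. Since $G(\frac12,\frac12)=G_1(\frac12,\frac12)=\frac14$, we have $R_1\ge V(Z)/4$ whenever $u,v\ge\frac12$. This event has probability $\frac14$ given $Z$. The hypotheses of Lemma B.2 therefore hold.

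**Two ways to reverse the ranking.** Exchanging the models reverses the dominance, and changes the densities only where $z\notin E$.

Exchanging the models *and* the first two metrics also reverses the dominance, because permuting the metrics of all models leaves the portfolios unchanged. This operation changes the densities only where $z\in E$.

Both operations preserve $d_\ell$. Choosing the better one, we obtain a reversed instance whose sample law is within total variation distance
$$2n\min(|E|,|E^c|). \tag{7}$$

It remains to choose $E$. Put $\delta=\sqrt{b/(8N')}$, so that $\delta\le\frac12$ and $\delta N'\ge\tau/3$. We use a standard change of measure bound:
$$\tilde P(\mathcal A)\ge\tfrac12\quad\Longrightarrow\quad P(\mathcal A)\ge\tfrac14e^{-2\mathrm{KL}(\tilde P\|P)}. \tag{8}$$
It follows from the data processing inequality, which gives $\mathrm{KL}(\tilde P\|P)\ge\tilde P(\mathcal A)\log(1/P(\mathcal A))-\log2$.

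### C.2 First Order

Take the down-set $E=\{z:\log D(z)\le(\kappa_1+\delta/3)N'\}$. Since $D$ integrates to one,
$$|E^c|\le e^{-(\kappa_1+\delta/3)N'}\le e^{-\kappa_1N-c\tau}.$$
In particular, $\mathbb P(zU\in E)\ge|E|\ge\frac12$ for every $z$. By Cauchy–Schwarz, then $R_1\ge R_2\ge0$, and then (6) with Jensen's inequality,
$$2\sqrt m\,d_1\ge\int_0^1(Q_{R_1}^2-Q_{R_2}^2)=\mathbb E[R_1^2-R_2^2]\ge\mathbb E(R_1-R_2)^2\ge\tfrac{c_0^2}4\,m\,\nu(E^c).$$

Under $\nu$, the variables $-\log Z_i$ are exponential with mean $1/3$. Let $\tilde\nu$ be the law of $(Z_i^{1-\delta})_i$. Then
$$\mathrm{KL}(\tilde\nu\|\nu)=N'\big(-\log(1-\delta)-\delta\big)\le\delta^2N'=b/8.$$
Under $\tilde\nu$, $\log D$ has mean $(\kappa_1+2\delta/3)N'$ and variance at most $4N'/9$. Chebyshev's inequality gives $\tilde\nu(E)\le32/b\le\frac12$.

By (8), $\nu(E^c)\ge\eta^{1/4}/4$. Hence $d_1\ge c\eta^{1/4}s_1\ge\eta s_1$ when $\eta_0$ is small.

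### C.3 Second Order

Let $P$ be the law of $(Z,U)$, with $Z\sim\nu$ and $U$ an independent uniform vector. Let $\tilde P$ be the law of $(Z,(U_i^{1+\delta})_i)$. Then
$$\mathrm{KL}(\tilde P\|P)=N'\big(\delta-\log(1+\delta)\big)\le b/8.$$

Since $\rho_1$ is decreasing,
$$\log\rho_1(Z_iU_i)\le\log\rho_1(Z_iU_i^{1+\delta})\le\log\tfrac52 .$$
So the middle variable has variance at most $K$. On the event $\{Z_i\ge\frac12,\ \frac14\le U_i\le\frac12\}$, its derivative in $\delta\in[0,\frac12]$ is at least $c$. Its mean is therefore at least $\kappa_2+2c_1\delta$, for an absolute constant $c_1>0$.

Take the down-set $E=\{y:\log\rho(y)\ge(\kappa_2+c_1\delta)N'\}$. Since $\rho$ integrates to one,
$$|E|\le e^{-(\kappa_2+c_1\delta)N'}\le e^{-\kappa_2N-c\tau}.$$
Also $\nu(E)\le|E|$, because $\nu$ is the law of $(U_i^{3/5})_i\ge U$.

Consider the set $\mathcal A=\{(z,y):z\in\mathcal T\setminus E,\ zy\in E\}$. By Chebyshev's inequality,
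$$\tilde P(\mathcal A)\ge0.96-|E|-K/b\ge\tfrac12.$$
So (8) gives $P(\mathcal A)\ge\eta^{1/4}/4$. By (6), $\mathbb E_\nu[\omega1_{\mathcal T}]=c_0P(\mathcal A)$. Lemma B.2 now yields $d_2\ge c\eta^{1/4}s_2\ge\eta s_2$.

At both orders, (7) gives the claimed total variation bound. ∎

## D Upper Bound: Algorithm and Proof of Theorem 3.2

### D.1 Diagonalizing the Joint CDF

The joint CDF of a density $f$ is $V(x)\,Tf(x)$, where $Tf(x)=\mathbb Ef(xU)$. Being a conditional expectation, $T$ is a contraction from $L^2(\mu)$ to $L^2(\nu)$.

In one dimension, let $\phi_j$ be the orthonormal polynomials in $x^q$ for $\nu$, and let $\chi_j$ be those in $y^q$ for $\mu$. Take their leading coefficients positive. They are Jacobi polynomials and form orthonormal bases. For a multi-index $\alpha\in\{0,1,\dots\}^N$, let $\phi_\alpha$ and $\chi_\alpha$ be the tensor products.

**Lemma D.1.** *We have $T\chi_\alpha=\sigma_\alpha\phi_\alpha$, where*
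$$\sigma_\alpha=\prod_i\sigma_{\alpha_i},\qquad\sigma_j=\big((1+j)(1+qj)\big)^{-1/2}.$$
*The set $\mathcal I=\{\alpha:\sigma_\alpha^2\ge\xi^3\}$ has at most $e^{K\tau}$ elements.*

*Proof.* In one dimension, $T$ maps $y^{qj}$ to $x^{qj}/(1+qj)$. Given $ZU=y$, the variable $Z^q$ is uniform on $[y^q,1]$. So the adjoint $T^*$ maps $x^{qj}$ to a polynomial of degree $j$ in $y^q$ with leading coefficient $1/(1+j)$.

Both operators preserve degrees. Hence $T\chi_j$ has degree $j$ and is orthogonal to all lower degrees, which gives $T\chi_j=\sigma_j\phi_j$ for some $\sigma_j>0$. Likewise $T^*\phi_j=\sigma_j\chi_j$. Comparing leading coefficients in $T^*T\chi_j=\sigma_j^2\chi_j$ gives the formula. The general case follows by taking tensor products.

For $j\ge1$ we have $\sigma_j^2\le\frac3{10}$, and $\sum_{j\ge1}\sigma_j^2\le1/q\le\frac32$. So for $r\ge1$,
$$\sum_{j\ge1}\sigma_j^{2r}\le5\big(\tfrac3{10}\big)^r\le K/r,\qquad\text{and hence}\qquad|\mathcal I|\le\xi^{-3r}\sum_\alpha\sigma_\alpha^{2r}\le e^{72br+KN/r}.$$
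Take $r=\sqrt{N/b}$. ∎

### D.2 The Algorithm

Split the prompts into three batches of size $n_0=\lfloor n/3\rfloor$.

1. **Normalize.** Compute the pooled empirical CDFs $\hat F_i$ on the first batch, and let $J=\lceil e^{N/20}\rceil$. Replace each evaluation $M$ in the other batches by a vector $\tilde X$. Its $i$th coordinate is drawn independently and uniformly from $(\frac{j-1}J,\frac jJ]$, where $j=\max(1,\lceil J\hat F_i(M_i)\rceil)$.

2. **Estimate the joint CDFs.** For each model $a$, let $Y_1,\dots,Y_{n_0}$ be its normalized second batch. Compute
$$\hat c_\alpha=\frac1{n_0}\sum_{j}\rho(Y_j)1_{\{\rho(Y_j)\le B\}}\chi_\alpha(Y_j),\qquad\alpha\in\mathcal I .$$
Let $\hat h_a$ be $\sum_{\alpha\in\mathcal I}\sigma_\alpha\hat c_\alpha\phi_\alpha$, clipped to $[0,2L]$. For the pooled reference, replace each $\hat h_a$ by the average over the models.

3. **Score.** Let $\hat F_a$ be the empirical law of $V(\tilde X)\hat h_a(\tilde X)$ over the third batch of model $a$.

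If $L$ is unknown, one may use $L=1/\eta$.

### D.3 Analysis

By Lemma D.1 and (4), taking $K$ large in Theorem 3.2 ensures that $n_0\ge B|\mathcal I|\xi^{-3}$. We show that each step costs at most $KL^3\xi m$ in expected $\mathsf W$ distance.

**Step 1: Normalization.** Let $\zeta=e^{-N/10}$. By the Dvoretzky–Kiefer–Wolfowitz inequality, $\max_i\|\hat F_i-F_i\|_\infty\le\zeta$ except with probability $2kNe^{-2n_0\zeta^2}$. This probability is at most $\eta^2$, since $n_0\ge e^{0.23N}$. From now on we condition on such a first batch.

For $\tilde X_a$ to fall in a given grid cell, $X_a$ must lie in a given cube of side $1/J+2\zeta$. So $\tilde X_a$ has a density
$$\tilde f_a\le L(1+2\zeta J)^N\le2L.$$
Also $\|\tilde X_a-X_a\|_\infty\le w/2$, where $w=2(1/J+\zeta)\le4e^{-N/20}$.

Let $\tilde R_a=\tilde C_a(\tilde X_a)$, where $\tilde C_a$ is the reference CDF formed from the densities $\tilde f_1,\dots,\tilde f_k$. Both $R_a$ and $\tilde R_a$ lie between $C_a(X_a-w\mathbf1)$ and $C_a(X_a+w\mathbf1)$. Hence both are at most $L\prod_j(X_{a,j}+w)$, and
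$$|R_a-\tilde R_a|\le2Lw\sum_i\prod_{j\ne i}(X_{a,j}+w).$$
For $q=2/3$, use the subadditivity of $x^{2/3}$. For $q=2$, factor the difference of squares. In both cases,
$$|R_a^q-\tilde R_a^q|\le8L^2w^{2/3}\sum_i\prod_{j\ne i}(X_{a,j}+w)^q .$$
Since $f_a\le L$ and $\int_0^1(x+w)^qdx\le(1+w)^3/(1+q)$, we obtain
$$\mathsf W(R_a,\tilde R_a)\le KL^3Nw^{2/3}m\le KL^3\xi m .$$
The last inequality holds when $c_*$ is small and $N_0$ is large.

**Step 2: The joint CDFs.** Let $h_a=T\tilde f_a\in[0,2L]$, and let $c_\alpha=\int\tilde f_a1_{\{\rho\le B\}}\chi_\alpha\,d\mu$. The estimate $\hat c_\alpha$ is unbiased for $c_\alpha$, and
$$\operatorname{Var}\hat c_\alpha\le\frac1{n_0}\int\tilde f_a\rho^21_{\{\rho\le B\}}\chi_\alpha^2\,dy\le\frac{2LB}{n_0}.$$
Before clipping, the estimation error is
$$T\big(\tilde f_a1_{\{\rho>B\}}\big)+\sum_{\alpha\notin\mathcal I}\sigma_\alpha c_\alpha\phi_\alpha+\sum_{\alpha\in\mathcal I}\sigma_\alpha(c_\alpha-\hat c_\alpha)\phi_\alpha .$$
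We bound the three squared norms in $L^2(\nu)$.

- The first is at most $4L^2\xi^3$, by (4).
- The second is at most $\xi^3\sum_\alpha c_\alpha^2\le4L^2\xi^3$.
- The third has expectation at most $2LB|\mathcal I|/n_0\le2L\xi^3$.

Clipping does not increase the error, so $\mathbb E\|\hat h_a-h_a\|^2_{L^2(\nu)}\le KL^2\xi^3$. For the pooled reference, redefine $h_a$ as the average over the models. The same bound then holds by convexity. In either case $\tilde R_a=V(\tilde X_a)h_a(\tilde X_a)$.

Let $\hat R_a=V(\tilde X_a)\hat h_a(\tilde X_a)$ for a fresh $\tilde X_a$, with its law taken conditionally on the first two batches. We have $|\hat h_a^q-h_a^q|\le4L|\hat h_a-h_a|$ for $q=2$, and $|\hat h_a^q-h_a^q|\le|\hat h_a-h_a|^{2/3}$ for $q=2/3$. By Jensen's inequality,
$$\mathbb E\,\mathsf W(\tilde R_a,\hat R_a)\le2Lm\,\mathbb E\int|\hat h_a^q-h_a^q|\,d\nu\le KL^3\xi m .$$

**Step 3: Sampling the scores.** Condition on the first two batches. Let $S$ be the survival function of $\hat R_a^q$, and let $S_{n_0}$ be its empirical version on the third batch. Put $y_0=4L^2mB$.

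Since $\hat R_a^q\le4L^2mD(\tilde X_a)$ and $\tilde f_a\le2L$, (4) gives
$$\int_0^\infty S\le8L^3m,\qquad\int_{y_0}^\infty S\le8L^3m\,\nu(D>B)\le8L^3m\xi^3 .$$
Below $y_0$, use $\mathbb E|S_{n_0}-S|\le\sqrt{S/n_0}$. Above $y_0$, use $\mathbb E|S_{n_0}-S|\le2S$. By Cauchy–Schwarz,
$$\mathbb E\,\mathsf W(\hat F_a,\hat R_a)\le\sqrt{8L^3m\,y_0/n_0}+16L^3m\xi^3\le KL^3\xi m .$$

**Combining the steps.** Recall that $L\le1/\eta$ and $\xi=\eta^{24}$. By the triangle inequality and Markov's inequality, with probability at least $1-\eta^3$,
$$\mathsf W(\hat F_a,R_a)\le K\eta^{18}m .$$
For $\ell=1$, Lemma B.1 gives $d_1(\hat F_a,R_a)^2\le K\eta^{18}s_1^2\le\eta^6s_1^2$.

For $\ell=2$ we also need a tail bound for $\hat F_a$. Daniels (1945) proved that the empirical CDF $\mathbb F$ of an i.i.d. uniform sample satisfies
$$\mathbb P\Big(\sup_{0<u\le1}\mathbb F(u)/u\ge\lambda\Big)=1/\lambda\qquad\text{for }\lambda\ge1.$$
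Apply this through the quantile transform. With probability at least $1-\eta^3$, the survival function of $\hat F_a$ is everywhere at most $\eta^{-3}$ times that of $\hat R_a$. By (5), Lemma B.1 then applies to $\hat F_a$ and $R_a$ with $A=K\eta^{-5}\theta$. It gives
$$d_2(\hat F_a,R_a)^2\le K\eta^8\theta^2m\le\eta^6s_2^2 .$$
The total failure probability is at most $\eta^2+2k\eta^3\le\eta$. This proves (3).

**Violation ratios.** For an $\eta$-separated pair, let $\Gamma$ be the difference of the two functions $F^{(-\ell)}$, and let $\hat\Gamma$ be its estimate. By (3), $\|\hat\Gamma-\Gamma\|\le2\eta^2\|\Gamma\|$. The corresponding unit vectors are then within $4\eta^2$ of each other. So the squared norms of their positive parts differ by at most $8\eta^2\le\eta/2$.

Each relative statistic is a difference of two averages of such ratios. Its error is therefore at most $\eta$. ∎

## E Proofs for Section 4

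### E.1 Proof of Proposition 4.1

Let $q=2/3$, so that $\beta=\beta_q$. Put $K_1=2K_0$ and $\pi_\pm=e^{-\beta N\pm2t}$. Then $I=\{p:\pi_-\le1-p\le\pi_+\}$. Let $Y=R_a^{2/3}$. We have $Y\le LmD(X_a)$ and $\mathbb EY\le L^2m$.

For the levels above $I$, put $y=Lme^{\beta N+t}$. By (4),
$$\int_{1-\pi_-}^1Q_Y\le\pi_-y+\mathbb E(Y-y)_+\le2L^2m\xi^3 .$$

For the levels below $I$, Markov's inequality gives $Q_Y(p)\le L^2m/\pi_+$. By (4) again,
$$\int_{\{p\,:\,1-p>\pi_+\}}Q_Y\le\mathbb E\big[Y\wedge (L^2m/\pi_+)\big]\le L^3m\,\mathbb E_\nu\big[1\wedge (e^{\beta N-2t}/D)\big]\le2L^3m\xi^3 .$$

Now combine (5) with the last claim of Lemma B.1:
$$\int_{I^c}H_{R_a}^2\le KL^4\theta^2\int_{I^c}Q_Y\le KL^7\xi^3s_2^2\le\eta^4s_2^2.$$
∎

### E.2 Proof of Proposition 4.2

The plug-in depends only on coordinatewise comparisons, so we may assume that the vectors $X_a$ are observed. Given an output with exact score $R$, its plug-in score is distributed as $n^{-1}\mathrm{Bin}(n-1,R)$. Also $\mathbb ER\le L^22^{-N}$.

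**(a)** The conditional mean squared error of a plug-in score is
$$\frac{(n-1)R(1-R)+R^2}{n^2}\le\frac Rn.$$
So the expected squared $d_1$ distance between the empirical laws of the plug-in scores and of the exact scores is at most $L^2(3/2)^Ns_1^2/n$. This is at most $L^2\xi s_1^2$, because $\log\frac32<\kappa_1$.

Now apply Step 3 of Appendix D.3 to the exact scores, and use Lemma B.1. The expected squared $d_1$ distance between their empirical law and the law of $R_a$ is at most $KL^3\xi s_1^2$. Markov's inequality and a union bound over the models give (3).

**(b)** The expected number of nonzero scores, over all models, is at most $kn^2L^22^{-N}\le\eta$.

**(c)** Let $n\le e^{3N/5-9t/2}$. For each model, the expected fraction of nonzero scores is at most
$$\mathbb E[1\wedge nR]\le n^{2/3}\,\mathbb ER^{2/3}\le L^2e^{-\beta N}\big(ne^{-3N/5}\big)^{2/3}\le L^2e^{-t}\pi_- .$$
By Markov's inequality, this fraction is at most $\pi_-$ for every model, except with probability $kL^2e^{-t}\le\eta$. In that case every plug-in quantile function vanishes on $(0,1-\pi_-]$, and so does its integral. This interval contains $I$. ∎
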